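\documentclass[aps,11pt,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof~}}{\hfill$\square$\medskip}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\MO}{\mathcal{MO}^n}
\newcommand{\Pn}{\mathcal{P}_{\emptyset}[n]}
\newcommand{\orthant}{\RR_{\geq 0}^{\Pn}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A short proof of the Linden--Mosonyi--Winter theorem\\
on R\'enyi entropy vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Linden, Mosonyi and Winter proved that, for fixed $0<\alpha<1$ and
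unrestricted local dimensions, the $\alpha$-R\'enyi entropies of the marginals
of an $n$-party quantum state can approximate any $2^n-1$ non-negative numbers
to any accuracy. For $1<\alpha\leq\infty$ they proved the same up to an
additive error depending only on $n$ and $\alpha$. We give short,
self-contained proofs of both statements.

For $0<\alpha<1$ the theorem reduces to the disjunctive normal form of a
function of $n$ bits, and only states of one and two parties have to be
examined. For $\alpha>1$ it follows from the triangle inequality, applied to a
single mixture. This also lowers the additive error from
$\frac{\alpha}{\alpha-1}2^{n+1}\log(n+1)$ to $\frac{\alpha}{\alpha-1}n$, which
we show to be optimal to leading order in $n$.

Both arguments carry over to probability distributions. For $0<\alpha<1$ they
show that the closure of the set of classical entropy vectors is the whole cone
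of non-negative monotone vectors.
\end{abstract}

\maketitle

\section{Prologue}
\label{sec:intro}

The von Neumann entropies of the parts of a composite quantum system are tied to
each other by strong subadditivity and weak monotonicity~\cite{LiebRuskai}. For
up to three parties these imply all valid linear inequalities~\cite{Pippenger},
while for more parties no complete list is known. The Shannon entropy obeys
further inequalities from four parties on~\cite{ZhangYeung}, and a five-party
inequality of this kind has recently been shown to fail for quantum
states~\cite{Fanizza,Sun}.

For the R\'enyi entropies~\cite{Renyi}
\begin{equation}
  \label{eq:renyi}
  S_\alpha(\rho)=\frac{1}{1-\alpha}\log\Tr\rho^\alpha
\end{equation}
of order $\alpha\neq0,1$, the question of linear inequalities was settled by
Linden, Mosonyi and Winter~\cite{LMW}. Their main result has two parts, theorems
3 and 7 of~\cite{LMW}. Prescribe a number $v_J\geq0$ for every non-empty set $J$
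of the $n$ parties, and allow arbitrary finite local dimensions. If
$0<\alpha<1$, there are states for which all $S_\alpha(\rho_J)$ are as close to
$v_J$ as one likes. If $1<\alpha\leq\infty$, there is a state for which they are
all within
\begin{equation}
  \label{eq:old}
  \frac{2^{n+1}\log(n+1)}{1-1/\alpha}
\end{equation}
of $v_J$. In both cases, every valid linear inequality therefore follows from
non-negativity.

To our knowledge the original proof is the only one in the literature. It adds a
purifying party, builds an entangled $(n+1)$-party state for each non-empty set
$I$ of the original parties, and takes the tensor product of these $2^n-1$
states. For $\alpha<1$ it starts from a classical construction, separates three
cases, and in the main case analyses the marginals of a superposition indexed by
$|I|\times(n+1-|I|)$ matrices. For $\alpha>1$ it superposes $|I|(n+1-|I|)$
labelled copies of a bipartite state of prescribed entropy.

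Here we prove both parts without these constructions.

For $0<\alpha<1$ (theorem~\ref{thm:small}) we drop the logarithm and the
normalisation. The functions $J\mapsto\Tr (X_J)^\alpha$ that can be approached by
positive operators $X$ of vanishing trace are closed under sums and products.
They include ``$i$ is in $J$'' and ``exactly one of $i,j$ is in $J$'', and these
generate every non-negative function on the non-empty sets. The multi-party
analysis is thus replaced by one Boolean identity.

For $1<\alpha\leq\infty$ (theorem~\ref{thm:large}) we write down one ordinary
mixture, whose weights are, up to a small error, the Schatten norms of its
marginals. No labels, auxiliary distributions or tensor products over $I$ are
needed, and the numerator in~\eqref{eq:old} drops to $n$.

Each of the two proofs rests on one short lemma and on no outside result. The
rest of the paper is not needed for them. Proposition~\ref{prop:lower} shows that
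the numerator $n$ cannot be lowered below $n-\log(n+1)$.
Section~\ref{sec:classical} recovers the classical theorems of~\cite{LMW} by the
same two arguments, and removes their additive error when $0<\alpha<1$.

\section{The R\'enyi entropy}
\label{sec:renyi}

Hilbert spaces are finite dimensional and logarithms are to base $2$. Let $\Pn$
be the family of non-empty subsets of $[n]=\{1,\ldots,n\}$; we regard vectors in
$\RR^{\Pn}$ also as functions on $\Pn$. For an operator $X$ on
$\cH_1\otimes\cdots\otimes\cH_n$, let $X_J$ be its partial trace over the parties
outside $J$. In the notation of~\cite{LMW}, the object of study is
\[
  \Sigma_\alpha^n:=\Bigl\{\bigl(S_\alpha(\rho_J)\bigr)_{J\in\Pn}\,:\,
  \rho\text{ an $n$-party state, of any local dimensions}\Bigr\}
  \subset\orthant .
\]

For $0<\alpha<1$ we work with the function
\[
  T_X(J):=\Tr (X_J)^\alpha,\qquad J\in\Pn,
\]
defined for $n$-party operators $X\geq0$ of any trace. Suppose $X$ and $Y$ have
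local spaces $\cH_i$ and $\cK_i$. In $X\otimes Y$, party $i$ holds
$\cH_i\otimes\cK_i$. In $X\oplus Y$, party $i$ holds $\cH_i\oplus\cK_i$, and the
two operators are extended by zero and added; then $X_J$ and $Y_J$ have
orthogonal supports for every non-empty $J$. Hence
\begin{equation}
  \label{eq:rules}
  T_{X\oplus Y}=T_X+T_Y,\qquad T_{X\otimes Y}=T_X\,T_Y,\qquad
  T_{cX}=c^\alpha\,T_X\quad(c\geq0).
\end{equation}

For $1<\alpha\leq\infty$ we work with the Schatten norm
$\|\rho\|_\alpha=(\Tr\rho^\alpha)^{1/\alpha}$, where $\|\rho\|_\infty$ is the
largest eigenvalue. Eq.~\eqref{eq:renyi} becomes
\begin{equation}
  \label{eq:norm}
  \|\rho\|_\alpha=2^{-\gamma S_\alpha(\rho)},\qquad
  \gamma:=1-\frac1\alpha\in(0,1],
\end{equation}
which also defines $S_\infty$.

These tools are standard. Treating unnormalised states as a semiring under
$\oplus$ and $\otimes$ is the viewpoint of Jensen and Vrana~\cite{JensenVrana},
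following Strassen~\cite{Strassen}. Direct sums of products of entangled pairs
were used for $\alpha=0$ in~\cite{CHLW}. From~\cite{LMW} we keep the use of local
direct sums and of entangled pairs that detect a cut. We also keep two
observations made there: for $\alpha<1$ a block of tiny weight and large rank,
placed next to a pure product state, can carry any amount of entropy, and for
$\alpha>1$ one large eigenvalue caps the entropy.

\section{$\mathbf{0<\alpha<1}$}
\label{sec:small}

Fix $\alpha\in(0,1)$. Call a function $f$ on $\Pn$ \emph{weightless} if there is
a sequence of $n$-party operators $X\geq0$ along which
\[
  \Tr X\to0\qquad\text{and}\qquad T_X\to f .
\]
By~\eqref{eq:rules}, sums, products and non-negative multiples of weightless
functions are weightless. Let $x_i(J)$ be $1$ if $i\in J$, and $0$ otherwise.

\begin{lemma}
  \label{lemma:small}
  The functions $x_i$ and $|x_i-x_j|$, for $i\neq j$, are weightless.
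\end{lemma}
\begin{proof}
For $g=x_i$, give party $i$ a maximally mixed state of rank $M$. For
$g=|x_i-x_j|$, give parties $i$ and $j$ a maximally entangled pair of Schmidt
rank $M$. All other parties are one-dimensional. In either case the resulting
state $\sigma$ has a marginal $\sigma_J$ which is maximally mixed of rank $M$ if
$g(J)=1$, and pure if $g(J)=0$. For $X=M^{1-1/\alpha}\sigma$, the value $T_X(J)$
is accordingly $1$ or $M^{\alpha-1}$. As $M\to\infty$, we get $\Tr X\to0$ and
$T_X\to g$.
\end{proof}

\begin{theorem}
  \label{thm:small}
  For $0<\alpha<1$ and every $n$,
  \[
    \overline{\Sigma_\alpha^n}=\orthant .
  \]
\end{theorem}
\begin{proof}
Given $I\in\Pn$, pick any $a\in I$. The indicator function of $\{I\}$ is
\begin{equation}
  \label{eq:dnf}
  \delta_I=\prod_{i\in I}x_i\ \prod_{j\notin I}|x_a-x_j| .
\end{equation}
Indeed, the first product tests whether $J\supset I$. If so, then $a\in J$, and
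the second product tests whether $J$ avoids every $j\notin I$. By
lemma~\ref{lemma:small} each $\delta_I$ is weightless, and hence so is every
non-negative function $f=\sum_If(I)\,\delta_I$.

Given $v\in\orthant$, take $f(J)=2^{(1-\alpha)v_J}-1$ and a corresponding
sequence $X$. Let $\omega$ be a pure product state. Once $\Tr X\leq1$, the
operator $\rho:=(1-\Tr X)\,\omega\oplus X$ is a state, and
\[
  \Tr(\rho_J)^\alpha=(1-\Tr X)^\alpha+T_X(J)\ \longrightarrow\ 1+f(J)
  =2^{(1-\alpha)v_J}.
\]
Thus $S_\alpha(\rho_J)\to v_J$ for all $J\in\Pn$.
\end{proof}

\begin{remark}
  \label{rem:explicit}
  The approximating states are explicit.
  \normalfont
  Let $\sigma^I$ be the tensor product of the $n$ states that
  lemma~\ref{lemma:small} assigns to the factors in~\eqref{eq:dnf}. Then, for
  large $M$,
  \[
    \rho=\Bigl(1-\sum_Ip_I\Bigr)\omega\ \oplus\bigoplus_{I\in\Pn}p_I\,\sigma^I,
    \qquad p_I=f(I)^{1/\alpha}M^{n(1-1/\alpha)} .
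  \]
  To compare with~\cite{LMW}, purify $\sigma^I$ by an extra party. One obtains
  $n$ entangled pairs, forming a spanning tree of the complete bipartite network
  that underlies proposition 2 there.
\end{remark}

\section{$\mathbf{1<\alpha\leq\infty}$}
\label{sec:large}

Now fix $1<\alpha\leq\infty$, and recall that $\gamma=1-1/\alpha$.

\begin{lemma}
  \label{lemma:large}
  Let $(p_I)$ be a probability distribution on all subsets of $[n]$, including
  the empty one. For every integer $M\geq1$ there is a state $\rho$ on
  $(\CC^M)^{\otimes n}$ with
  \[
    p_J\leq\|\rho_J\|_\alpha\leq p_J+M^{-\gamma}\qquad\text{for all }J\in\Pn .
  \]
\end{lemma}
\begin{proof}
Let $\tau^I$ be the tensor product of the GHZ state
$M^{-1/2}\sum_{k=1}^M\ket{k\ldots k}$ on the parties in $I$ with a maximally
mixed state on each other party; $\tau^\emptyset$ is maximally mixed. Put
\[
  \rho:=\sum_{I\subset[n]}p_I\,\tau^I .
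\]
Fix $J\in\Pn$. The marginal $\tau^J_J$ is pure, so
$\|\rho_J\|_\alpha\geq\|\rho_J\|_\infty\geq p_J$. For $I\neq J$, either $J$
contains a party outside $I$, and $\tau^I_J$ has a tensor factor $\one/M$, or
$J\subsetneq I$, and $\tau^I_J$ has $M$ eigenvalues $1/M$. Either way
$\|\tau^I_J\|_\alpha\leq M^{-\gamma}$, and the triangle inequality gives the
upper bound.
\end{proof}

\begin{theorem}
  \label{thm:large}
  Let $1<\alpha\leq\infty$. For every $v\in\orthant$ there is an $n$-party state
  $\rho$ with
  \[
    v_J\leq S_\alpha(\rho_J)\leq v_J+\frac{n}{1-1/\alpha}
    \qquad\text{for all }J\in\Pn .
  \]
  Consequently $\overline{\RR_{\geq0}\,\Sigma_\alpha^n}=\orthant$.
\end{theorem}
\begin{proof}
The numbers $p_J:=2^{-n-\gamma v_J}$, $J\in\Pn$, sum to less than $1$; put the
remaining weight on $\emptyset$. For large $M$, lemma~\ref{lemma:large} gives
$p_J\leq\|\rho_J\|_\alpha\leq2^np_J$ for all $J\in\Pn$, which
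by~\eqref{eq:norm} is the first claim. For the second, apply it to $\lambda v$,
divide by $\lambda$ and let $\lambda\to\infty$.
\end{proof}

As $n<2^{n+1}\log(n+1)$, this contains the bound~\eqref{eq:old}, and the proof of
the main result of~\cite{LMW} is complete.

\medskip
Some additive error is unavoidable for $n\geq2$. As noted in~\cite{LMW}, this
follows from Audenaert's inequality
$\|\rho_A\|_\alpha+\|\rho_B\|_\alpha\leq1+\|\rho_{AB}\|_\alpha$~\cite{Audenaert}.
The usual second moment argument for nearly orthogonal projectors shows that the
error in theorem~\ref{thm:large} is asymptotically the right one.

\begin{proposition}
  \label{prop:lower}
  Let $1<\alpha\leq\infty$. Suppose that for every $v\in\orthant$ there is a
  state with $|S_\alpha(\rho_J)-v_J|\leq C$ for all $J\in\Pn$. Then
  \[
    \gamma\,C\geq\log\binom{n}{\lceil n/2\rceil}\geq n-\log(n+1).
  \]
\end{proposition}
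\begin{proof}
Let $\cF$ consist of the sets of size $\lceil n/2\rceil$, so that
$|\cF|\geq2^n/(n+1)$. Let $v$ be $0$ on $\cF$ and $s$ elsewhere, and let
$\rho=\rho(s)$ be a corresponding state. Fix $\epsilon>0$. For $I\in\cF$, let
$\Pi_I$ be the spectral projector of $\rho_I$ for the eigenvalues above
$\epsilon$. Then $\Tr\Pi_I\leq1/\epsilon$, and splitting the spectrum at
$\epsilon$ gives
\begin{equation}
  \label{eq:split}
  2^{-\gamma C}\leq\|\rho_I\|_\alpha\leq\Tr\rho_I\Pi_I+\epsilon^\gamma .
\end{equation}

For distinct $I,J\in\cF$, consider the operator
$B=(\Pi_I\otimes\one_{J\setminus I})(\one_{I\setminus J}\otimes\Pi_J)$ on the
parties $I\cup J$. It satisfies
\[
  \Tr B^\dagger B=\Tr B
  =\Tr\bigl[(\Tr_{I\setminus J}\Pi_I)(\Tr_{J\setminus I}\Pi_J)\bigr]
  \leq(\Tr\Pi_I)(\Tr\Pi_J)\leq\epsilon^{-2}.
\]
Since $I\cup J\notin\cF$, we also have
$\Tr(\rho_{I\cup J})^2\leq\|\rho_{I\cup J}\|_\infty
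\leq\|\rho_{I\cup J}\|_\alpha\leq2^{-\gamma(s-C)}$.
By Cauchy--Schwarz, $\Tr\rho_{I\cup J}B\to0$ as $s\to\infty$.

Now put $A=\sum_{I\in\cF}\Pi_I\otimes\one_{[n]\setminus I}$ and $m=\Tr\rho A$.
We have just shown that the cross terms in $\Tr\rho A^2$ tend to zero. So
$m^2\leq\Tr\rho A^2=m+o(1)$, whence $m\leq1+o(1)$. Summing~\eqref{eq:split} over
$\cF$ and letting $s\to\infty$, then $\epsilon\to0$, yields
$|\cF|\,2^{-\gamma C}\leq1$.
\end{proof}

\section{Classical case}
\label{sec:classical}

Let $\Gamma_\alpha^n\subset\Sigma_\alpha^n$ be the set of entropy vectors of
states that are diagonal in a product basis, that is, of joint distributions $P$
of $n$ finite random variables. Passing to a marginal merges atoms. This cannot
increase $\sum_xP(x)^\alpha$ if $\alpha<1$, and cannot decrease $\|P\|_\alpha$ if
$\alpha>1$. Therefore $\Gamma_\alpha^n$ lies in the closed cone
\[
  \MO:=\bigl\{v\in\orthant\,:\,v_I\leq v_J\text{ whenever }I\subset J\bigr\}.
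\]
An \emph{upset} is a non-empty family $\cU\subset\Pn$ closed under taking
supersets, and $\iota_\cU$ denotes its indicator function. Theorems 10 and 11
of~\cite{LMW} approximate each vector $s\,\iota_\cU$ up to an error independent
of $s$, and conclude that $\overline{\RR_{\geq0}\,\Gamma_\alpha^n}=\MO$ for
$\alpha\neq0,1$.

For $0<\alpha<1$, the authors ask whether the classical entropy vectors form a
cone. The next theorem shows that their closure does. We only have to
replace~\eqref{eq:dnf} by a monotone formula, the one behind the secret sharing
scheme of Ito, Saito and Nishizeki~\cite{ISN}. Secret sharing was used to realise
upsets by relative entropies in~\cite{ILW}.

\begin{theorem}
  \label{thm:small:c}
  For $0<\alpha<1$ and every $n$, $\ \overline{\Gamma_\alpha^n}=\MO$.
\end{theorem}
\begin{proof}
Repeat section~\ref{sec:small} with diagonal operators only; these are closed
under the operations in~\eqref{eq:rules}. For $L\subsetneq[n]$, let $y_L(J)$ be
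$1$ if $J\not\subset L$, and $0$ otherwise. Give all parties outside $L$ the same
uniformly random element of $[M]$, and the parties in $L$ a constant. The
marginal on $J$ is uniform on $M$ points if $y_L(J)=1$, and a point mass
otherwise. Scaling by $M^{1-1/\alpha}$ as in lemma~\ref{lemma:small} shows that
$y_L$ is weightless. Hence so is, for every upset $\cU$,
\[
  \iota_\cU=\prod_{L\subset[n],\ L\notin\cU}y_L .
\]
(If $J\in\cU$, no $L\notin\cU$ contains $J$. If $J\notin\cU$, the factor $L=J$
vanishes. The product is not empty, as it includes $L=\emptyset$.)

For $v\in\MO$, the function $f(J)=2^{(1-\alpha)v_J}-1$ is non-negative and
monotone. If $c_1<\cdots<c_r$ are its positive values and $c_0=0$, then
$f=\sum_k(c_k-c_{k-1})\,\iota_{\{f\geq c_k\}}$, and each $\{f\geq c_k\}$ is an
upset. So $f$ is weightless, and the last paragraph of the proof of
theorem~\ref{thm:small} applies with $\omega$ a point mass.
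\end{proof}

For $\alpha>1$ we replace the GHZ state in lemma~\ref{lemma:large} by a constant
string. For two parties and $\alpha=2$, essentially this mixture is used by
Morelli and Huber in appendix~A of~\cite{MorelliHuber}.

\begin{theorem}
  \label{thm:large:c}
  Let $1<\alpha\leq\infty$. For every $v\in\MO$ there is a distribution $P$ with
  \[
    v_J\leq S_\alpha(P_J)\leq v_J+\frac{\log N}{1-1/\alpha}
    \qquad\text{for all }J\in\Pn,
  \]
  where $N=2^n$. If $v=s\,\iota_\cU$ for an upset $\cU$ generated by $k$ sets,
  one may also take $N=2n^k$. Consequently
  $\overline{\RR_{\geq0}\,\Gamma_\alpha^n}=\MO$.
\end{theorem}
\begin{proof}
Choose $\cF\subset\Pn$ with $|\cF|<N$ such that every $J\in\Pn$ is contained in
some $I\in\cF$ with $v_I=v_J$. In general $\cF=\Pn$ will do. For
$v=s\,\iota_\cU$, take $[n]$ together with the non-empty sets
$[n]\setminus\{i_1,\ldots,i_k\}$, where $i_r$ belongs to the $r$th generator.
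These are at most $n^k+1<2n^k$ sets if $n\geq2$, and one set if $n=1$.

Under $Q^I$, let the variables in $I$ equal $1$, and let the others be
independent and uniform on $[M]$. Then $Q^I_J$ is a point mass if $J\subset I$,
and $\|Q^I_J\|_\alpha\leq M^{-\gamma}$ otherwise. Let $P$ be the mixture that
gives weight $2^{-\gamma v_I}/N$ to $Q^I$ for $I\in\cF$, and the remaining weight
to $Q^\emptyset$. Then
\[
  \frac1N\,2^{-\gamma v_J}\leq\|P_J\|_\alpha
  \leq\frac{|\cF|}{N}\,2^{-\gamma v_J}+M^{-\gamma}.
\]
The lower bound holds by the choice of $\cF$, and the upper bound by the triangle
inequality and monotonicity of $v$. For large $M$ the right hand side is at most
$2^{-\gamma v_J}$, and~\eqref{eq:norm} gives the stated bounds. The last claim
follows by scaling, as in theorem~\ref{thm:large}.
\end{proof}

\section{Epilogue}
\label{sec:epi}

In both ranges of $\alpha$, the proof becomes short once the logarithm is
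removed. For $0<\alpha<1$ the quantities $\Tr(X_J)^\alpha$ can be added and
multiplied at vanishing cost in probability. Local noise and entangled pairs then
generate all non-negative functions on $\Pn$, while shared randomness generates
the monotone ones. For $\alpha>1$ the norms $\|\rho_J\|_\alpha$ hardly notice a
highly mixed component, so that each marginal of a suitable mixture reads off its
own weight.

We have not determined $\overline{\Sigma_\alpha^n}$ for $\alpha>1$.
Lemma~\ref{lemma:large} shows that it contains every $v$ with
$\sum_{J\in\Pn}2^{-\gamma v_J}\leq1$, but this condition is not necessary, as
pure product states show for $n\geq2$. For $\alpha=2$, Morelli and
Huber~\cite{MorelliHuber} describe the closure for two parties, and the closed
convex hull of the purity vectors for three. The general problem, posed
in~\cite{LMW}, is to our knowledge still open.

\begin{thebibliography}{99}

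\bibitem{LiebRuskai}
E. H. Lieb and M. B. Ruskai, ``Proof of the strong subadditivity of
quantum-mechanical entropy'', J. Math. Phys. \textbf{14}, 1938 (1973).

\bibitem{Pippenger}
N. Pippenger, ``The inequalities of quantum information theory'',
IEEE Trans. Inf. Theory \textbf{49}, 773 (2003).

\bibitem{ZhangYeung}
Z. Zhang and R. W. Yeung, ``On characterization of entropy function via
information inequalities'', IEEE Trans. Inf. Theory \textbf{44}, 1440 (1998).

\bibitem{Fanizza}
M. Fanizza, ``Quantum entropies violate classical entropy inequalities without
entanglement'', arXiv:2612.06097 (2026).

\bibitem{Sun}
H. Sun, ``Which classical entropy inequalities hold for quantum states? A
five-party counterexample and the pure Gaussian cone'', arXiv:2612.03820 (2026).

\bibitem{Renyi}
A. R\'enyi, ``On measures of entropy and information'', in \emph{Proc. 4th
Berkeley Symp. Math. Statist. Probab.}, Vol.~1, p.~547 (1961).

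\bibitem{LMW}
N. Linden, M. Mosonyi and A. Winter, ``The structure of R\'enyi entropic
inequalities'', Proc. R. Soc. A \textbf{469}, 20120737 (2013); arXiv:1212.0248.
Statement numbers refer to the arXiv version.

\bibitem{JensenVrana}
A. K. Jensen and P. Vrana, ``The asymptotic spectrum of LOCC transformations'',
arXiv:1807.05130 (2018).

\bibitem{Strassen}
V. Strassen, ``The asymptotic spectrum of tensors'',
J. Reine Angew. Math. \textbf{384}, 102 (1988).

\bibitem{CHLW}
J. Cadney, M. Huber, N. Linden and A. Winter, ``Inequalities for the ranks of
multipartite quantum states'', Linear Algebra Appl. \textbf{452}, 153 (2014);
arXiv:1308.0539.

\bibitem{Audenaert}
K. M. R. Audenaert, ``Subadditivity of $q$-entropies for $q>1$'',
J. Math. Phys. \textbf{48}, 083507 (2007).

\bibitem{ISN}
M. Ito, A. Saito and T. Nishizeki, ``Secret sharing scheme realizing general
access structure'', in \emph{Proc. IEEE Globecom '87}, p.~99 (1987).

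\bibitem{ILW}
B. Ibinson, N. Linden and A. Winter, ``All inequalities for the relative
entropy'', Commun. Math. Phys. \textbf{269}, 223 (2007); arXiv:quant-ph/0511260.

\bibitem{MorelliHuber}
S. Morelli and F. Huber, ``All the linear entropies of three quantum systems'',
arXiv:2612.17074 (2026).

\end{thebibliography}

\end{document}
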